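# A Short Proof of Consistency for Resource Allocation in Parallel Queues with Service Abandonment and Bounded Patience

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm of Li and Mehrotra for allocating service rates to parallel GI/MI/1+GI$_S$ queues, in which service is exponential and customers with bounded patience may abandon until service ends. The algorithm replaces each queue by a finite Markov chain and each performance measure by a piecewise linear function. Their main theorem states that sufficiently fine approximations give an $\varepsilon$-optimal solution. Its proof rests on an operator approximation theory from a companion paper. We give a short, self-contained proof based on the monotonicity of the waiting time recursion. As in the original, the allocation problem must have an optimal solution, and the performance functions must have bounded variation and be continuous in the service rate in the supremum norm. The inter-arrival time distributions need only be continuous, where the original requires two bounded derivatives. Under additional Lipschitz and uniform variation assumptions, the same estimate recovers the $O(1/\varepsilon)$ bound on the numbers of states and knots, with explicit constants.

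## 1. Introduction

This paper concerns the accuracy of a method for dividing a scarce resource among many small queues. Li and Mehrotra (2023a), henceforth LM, developed the method for liver allocation. Each transplant waitlist is a queue, its service rate is the rate at which it receives organs, and a death is an abandonment. Most waitlists are too small for fluid or diffusion approximations to be accurate. LM therefore discretize the offered waiting time, compute performance measures at finitely many service rates, interpolate, and optimize.

Their main theorem (LM, Theorem 1) says that this procedure is consistent. The difficulty is to control the stationary distributions of the finite chains uniformly in the service rate, in a metric strong enough for discontinuous performance functions. We show that two elementary estimates suffice.

### 1.1. Contributions

**A short proof of consistency.** The next offered waiting time is a nondecreasing function of the current one, and a long enough run of short services and long inter-arrival times empties the queue from every state. Hence a fixed power of the transition operator is a contraction on distribution functions in the supremum norm. Any approximate solution of the balance equation is therefore close to the exact solution (Lemma 1). The stationary distribution of the finite chain, even at a slightly different service rate, is such an approximate solution (Lemma 2). The theorem follows.

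**Weaker assumptions and explicit constants.** We keep LM's assumptions of exponential service and bounded patience, and their conditions on the performance functions. For consistency, we replace their two derivative bounds on the inter-arrival time distribution by continuity (Theorem 1). When this distribution is Lipschitz, we recover their computable error bound with half the constant (Theorem 2). When the performance functions are also Lipschitz in the rate and have uniformly bounded variation, we recover their convergence rate with explicit constants (Theorem 3).

### 1.2. Literature Review

The only earlier proof of the consistency theorem that we know is LM's. It builds on the finite approximation theory of Li and Mehrotra (2023b), whose results we describe as they are quoted in Appendix D of LM. Remark 1 compares the two proofs.

Queues with abandonment until the end of service were studied by Daley (1965). Moyal (2008, Section 6) notes that their workload recursion is monotone, unlike the recursion for abandonment until the start of service. He uses this to construct a stationary workload.

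Contraction of random monotone maps in the supremum (Kolmogorov) distance is the *splitting* argument of Dubins and Freedman (1966). It was developed by Bhattacharya and Lee (1988) and Bhattacharya and Majumdar (1999); see Kamihigashi and Stachurski (2024) for related bounds. Deducing a perturbation bound from a contraction is also standard. Mitrophanov (2005) does so in total variation, and Rudolf and Schweizer (2018) in Wasserstein distance. Neither metric suits the present problem directly. The first is too strong for approximation on a grid, and the second does not by itself control discontinuous functions.

Lemma 1 is an instance of these known ideas, and we prove it in full. Our contribution is to show that, together with Lemma 2, it replaces all the operator theory behind LM's theorem.

### 1.3. Organization and Basic Notation

Sections 2 and 3 recall LM's model and algorithm. Section 4 gives the consistency theorem, and Section 5 gives the error bound and convergence rate. Section 6 concludes. The complete proof of consistency consists of Subsection 4.1 and Appendices A, B.1 and B.2.

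We write $[x]_+=\max\{x,0\}$, $\|\cdot\|$ for the supremum norm, and $V(g)$ for the total variation of $g$. A function given on a closed interval is extended to $\mathbb R$ by its endpoint values. Distribution functions are defined on all of $\mathbb R$.

## 2. Model Formulation

There are finitely many first-come-first-served single-server queues, indexed by $k\in\mathscr K$. Queue $k$ is assigned a service rate $\mu_k\in I:=[\mu_{\min},\mu_{\max}]$, where $0<\mu_{\min}<\mu_{\max}$. Its inter-arrival, service and patience times are independent i.i.d. sequences of nonnegative variables. Their distribution functions are $A_k$, $B_{\mu_k}$ and $G_k$, where $B_\mu(x)=1-\exp(-\mu[x]_+)$. Patience times are at most $\bar y_k$. We drop the index $k$ when discussing a single queue.

### 2.1. Markov Chain Representation

Suppose a customer has offered waiting time $u$, service time $s$ and patience time $y$, and the next customer arrives $t$ time units later. The next offered waiting time is

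$$
f(u)=[W(u)-t]_+,\qquad W(u):=\min\{u+s,\max\{u,y\}\}. \tag{1}
$$

The random map $f$ sends $[0,\bar y]$ into itself, is nondecreasing in both $u$ and $s$, and satisfies $f(u)\le[u+s-t]_+$.

Let $\tau(x,u;\mu):=\mathbb P[f(u)\le x]$ be the transition kernel at rate $\mu$. Let $\mathbf D$ be the set of distribution functions of probability laws on $[0,\bar y]$. One transition acts on $\mathbf D$ by

$$
T_\mu F(x):=\int\tau(x,u;\mu)\,dF(u).
$$

The stationary distribution $\pi_\mu\in\mathbf D$ solves the balance equation $\pi_\mu=T_\mu\pi_\mu$. Lemma 1 shows that it exists and is unique.

### 2.2. The Capacity Sizing Problem

Let $g_l(\xi,\mu)$, $l\in\mathscr L$, be finitely many performance functions. The steady-state performance measures are

$$
\Gamma_{k,l}(\mu):=\int g_l(\xi,\mu)\,d\pi_{k,\mu}(\xi).
$$

Given vectors $\boldsymbol p,\boldsymbol d$ and a matrix $\boldsymbol M$, the problem is

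$$
\min_{\boldsymbol\mu\in I^{\mathscr K},\ \boldsymbol w\in\mathbb R^{\mathscr K\times\mathscr L}}\ \boldsymbol p^{\mathrm T}\boldsymbol w
\quad\text{s.t.}\quad
\Gamma_{k,l}(\mu_k)\le w_{k,l}\ \text{ for all }k,l,\qquad \boldsymbol M\boldsymbol w\le\boldsymbol d. \tag{P}
$$

## 3. Finite and Piecewise Linear Approximation

### 3.1. The Finite-State Markov Chain

For $r\in\mathbb N$, let $h_r:=2^{-r}\bar y$. The finite chain has the $J=2^r+1$ states $c_i:=(i-1)h_r$, $1\le i\le J$. With $c_0:=-\infty$, its transition probabilities are

$$
q_{ij}(\mu):=\tau(c_j,c_i;\mu)-\tau(c_{j-1},c_i;\mu). \tag{2}
$$

Let $\pi^{(r)}_\mu\in\mathbf D$ be any stationary distribution of this chain. One exists because the chain is finite, and we do not need uniqueness. Define

$$
\Gamma^{(r)}_{k,l}(\mu):=\int g_l(\xi,\mu)\,d\pi^{(r)}_{k,\mu}(\xi).
$$

### 3.2. The Approximation Algorithm

For $m\in\mathbb N$, take the $2^m+1$ knots that divide $I$ into intervals of length $\Delta_m:=2^{-m}(\mu_{\max}-\mu_{\min})$.

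**Algorithm 1 (LM).** The input is $r,m\in\mathbb N$ and $\varepsilon>0$.

*Step 1.* Compute $\pi^{(r)}_{k,\nu}$ for every queue $k$ and every knot $\nu$.

*Step 2.* Let $\phi^{(r,m)}_{k,l}$ be the piecewise linear interpolant of $\Gamma^{(r)}_{k,l}$ at the knots.

*Step 3.* Return an optimal solution of

$$
\min_{\boldsymbol\mu\in I^{\mathscr K},\ \boldsymbol w\in\mathbb R^{\mathscr K\times\mathscr L}}\ \boldsymbol p^{\mathrm T}\boldsymbol w
\quad\text{s.t.}\quad
\phi^{(r,m)}_{k,l}(\mu_k)\le w_{k,l}+\frac\varepsilon2\ \text{ for all }k,l,\qquad \boldsymbol M\boldsymbol w\le\boldsymbol d. \tag{PWLP}
$$

## 4. Main Results

We use LM's notion of near-optimality.

**Definition 1 ($\varepsilon$-optimal solution).** Let (P) have an optimal solution $(\boldsymbol\mu^*,\boldsymbol w^*)$. A pair $(\boldsymbol\mu,\boldsymbol w)$ with $\boldsymbol\mu\in I^{\mathscr K}$ is *$\varepsilon$-optimal* if

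- (i) $\boldsymbol p^{\mathrm T}\boldsymbol w\le\boldsymbol p^{\mathrm T}\boldsymbol w^*$;
- (ii) $\Gamma_{k,l}(\mu_k)\le w_{k,l}+\varepsilon$ for all $k,l$;
- (iii) $\boldsymbol M\boldsymbol w\le\boldsymbol d$.

**Assumption 1 (distributions).** For every $k$, the function $A_k$ is continuous on $\mathbb R$, and $G_k(\bar y_k)=1$ for a finite $\bar y_k>0$.

**Assumption 2 (performance functions).** For every $l$ and $\mu\in I$, the function $g_l(\cdot,\mu)$, given on $[0,\max_k\bar y_k]$, has bounded variation. Moreover, $\|g_l(\cdot,\nu)-g_l(\cdot,\mu)\|\to0$ as $\nu\to\mu$.

Assumption 2 is LM's. It does not require the variation to be bounded uniformly in $\mu$. Assumption 1 is weaker than LM's, which requires $|A_k'|\le a_k'$ and $|A_k''|\le a_k''$. For example, it admits gamma and Weibull inter-arrival times of every shape. Remark 2 discusses continuity at the origin.

### 4.1. Consistency Results

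**Theorem 1 (Consistency of Algorithm 1).** *Suppose that Assumptions 1–2 hold and that (P) has an optimal solution. For every $\varepsilon>0$ there are $r_0,m_0$ such that, whenever $r>r_0$ and $m>m_0$, problem (PWLP) has an optimal solution and every such solution is $\varepsilon$-optimal for (P).*

The proof uses two lemmas about a single queue, which are proved in Appendix B. Define

$$
\omega(h):=\sup_{x\in\mathbb R}\,[A(x+h)-A(x)].
$$

A continuous distribution function is uniformly continuous, so $\omega(h)\to0$ as $h\downarrow0$. Since $A(0)=0$, we can fix an integer $n\ge1$ with $A(2\bar y/n)<1$. Set

$$
\rho:=\big[1-A(2\bar y/n)\big]\,B_{\mu_{\min}}(\bar y/n)>0,\qquad C:=n\rho^{-n}. \tag{3}
$$

Lemma 1 says that a distribution which nearly solves the balance equation is nearly stationary. Lemma 2 says that the computed distributions nearly solve it.

**Lemma 1 (Stability of the balance equation).** *Under Assumption 1, for every $\mu\in I$ the operator $T_\mu$ has a unique fixed point $\pi_\mu\in\mathbf D$, and*

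$$
\|F-\pi_\mu\|\le C\,\|F-T_\mu F\|\qquad\text{for all }F\in\mathbf D.
$$

**Lemma 2 (Residual of the finite approximation).** *Under Assumption 1, for all $r\in\mathbb N$ and $\mu,\nu\in I$,*

$$
\big\|\pi^{(r)}_\nu-T_\mu\pi^{(r)}_\nu\big\|\le\omega(h_r)+\frac{|\mu-\nu|}{\mu_{\min}}.
$$

We also use the following form of Koksma's inequality, proved in Appendix A. For distribution functions $F,H$ and any $g$ of bounded variation,

$$
\Big|\int g\,dF-\int g\,dH\Big|\le V(g)\,\|F-H\|. \tag{4}
$$

*Proof of Theorem 1.* Fix $k$ and $l$, drop these indices, and write $g_\mu:=g(\cdot,\mu)$. Let $\mu,\nu,\kappa\in I$. Replace the integrands of $\Gamma^{(r)}(\nu)$ and $\Gamma(\mu)$ by $g_\kappa$, then apply (4) and the two lemmas:

$$
\big|\Gamma^{(r)}(\nu)-\Gamma(\mu)\big|\le\|g_\nu-g_\kappa\|+\|g_\mu-g_\kappa\|+C\,V(g_\kappa)\Big[\omega(h_r)+\frac{|\mu-\nu|}{\mu_{\min}}\Big]. \tag{5}
$$

The map $\mu\mapsto g_\mu$ is uniformly continuous on the compact interval $I$. Choose $\delta>0$ so that $\|g_\mu-g_\kappa\|\le\varepsilon/8$ whenever $|\mu-\kappa|\le2\delta$. Choose a finite set $S\subset I$ such that every point of $I$ is within $\delta$ of $S$.

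Suppose $\Delta_m\le\delta$. Given $\mu\in I$, take $\kappa\in S$ within $\delta$ of $\mu$, and let $\nu$ be either endpoint of a knot interval containing $\mu$. The right side of (5) is then at most

$$
\frac\varepsilon4+C\max_{\kappa\in S}V(g_\kappa)\Big[\omega(h_r)+\frac{\Delta_m}{\mu_{\min}}\Big].
$$

This does not depend on $\mu$ and is at most $\varepsilon/2$ for large $r$ and $m$. The value $\phi^{(r,m)}(\mu)$ is a convex combination of the two endpoint values $\Gamma^{(r)}(\nu)$. As there are finitely many pairs $(k,l)$, we obtain $r_0,m_0$ such that, for $r>r_0$ and $m>m_0$,

$$
\big|\phi^{(r,m)}_{k,l}(\mu)-\Gamma_{k,l}(\mu)\big|\le\frac\varepsilon2\qquad\text{for all }k,\ l\text{ and }\mu\in I. \tag{6}
$$

By (6), the pair $(\boldsymbol\mu^*,\boldsymbol w^*)$ is feasible for (PWLP). Hence every optimal solution of (PWLP) satisfies (i) of Definition 1. It satisfies (ii) by (6) and its own feasibility, and (iii) is one of its constraints.

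Finally, an optimal solution of (PWLP) exists. Choosing a knot interval for each $\mu_k$ splits (PWLP) into finitely many linear programs, at least one of which is feasible. Since $I$ is bounded, an unbounded one would have a direction $\boldsymbol b\ge\boldsymbol0$ with $\boldsymbol M\boldsymbol b\le\boldsymbol0$ and $\boldsymbol p^{\mathrm T}\boldsymbol b<0$. Then $(\boldsymbol\mu^*,\boldsymbol w^*+\boldsymbol b)$ would improve on the optimum of (P), which is impossible. $\square$

**Remark 1 (Comparison with LM).** LM first obtain convergence at each fixed rate by verifying the eight conditions of a result from Li and Mehrotra (2023b). From the same paper they import an error bound in terms of inverse operators on a Banach space, and the boundedness of these inverses as $r\to\infty$. They then prove equicontinuity in the rate, uniform convergence, and continuity of the limit. Their convergence rate needs a further argument to bound the inverses uniformly in the rate.

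Lemmas 1–2 replace all of these steps. We need stability only for the exact chain, so there is no family of approximate operators to control. Discretization and a change of rate enter as two terms of one residual, so uniformity in the rate is automatic. The reduction to the endpoints of a knot interval and the passage from (6) to Definition 1 are as in LM.

**Remark 2 (Continuity at the origin).** LM state their derivative bounds on $\mathbb R_+$. We read them as excluding an atom of $A_k$ at zero, as LM's kernel estimates require. The theorem is false otherwise.

To see this, take one queue with $A(x)=1-\frac12\exp(-x)$ for $x\ge0$, patience uniform on $\{1/3,1\}$, and $\bar y=1$. Let $g(\xi,\mu)=\mathbf 1\{\xi=1/3\}$, and minimize $w$ subject only to $\Gamma(\mu)\le w$. No grid contains $1/3$, so Algorithm 1 returns $w=-\varepsilon/2$. From any state, however, the exact chain moves to $0$ if $t\ge1$, and from there to $1/3$ if $s\ge y=1/3$ and $t=0$. Thus $\Gamma(\mu)\ge\frac18\exp(-1-\mu_{\max}/3)$ on $I$, and (ii) fails for small $\varepsilon$.

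## 5. Error Bounds and Computational Complexity

This section recovers the two other theorems for which LM use operator theory. Neither is needed for Theorem 1. The proofs are in Appendix B.

### 5.1. A Computable Error Bound

Fix a queue, $r\in\mathbb N$ and $\mu\in I$. For $\sigma\in\{0,\dots,J\}$, let $z_\sigma^*$ be the optimal value of LM's linear program: minimize $z$ over $z\in\mathbb R$ and $a_1,\dots,a_J\in[-1,1]$, with $a_0=0$, subject to

$$
\Big|a_j+\eta\mathbf 1\{j=\sigma\}(1-a_j)-\sum_{i=1}^J\big[1+\tau(c_j,c_i;\mu)\big](a_i-a_{i-1})\Big|\le z \tag{7}
$$

for all $0\le j\le J$ and $\eta\in\{0,1\}$. Put $e(r,\mu):=\max_\sigma 1/z_\sigma^*$.

**Theorem 2 (Computable error bound).** *Under Assumptions 1–2, whenever $e(r,\mu)$ is finite,*

$$
\big|\Gamma_l^{(r)}(\mu)-\Gamma_l(\mu)\big|\le2\,\omega(h_r)\,V\big(g_l(\cdot,\mu)\big)\,e(r,\mu)\qquad\text{for all }l.
$$

If $A$ is $a'$-Lipschitz, then $2\omega(h_r)\le\bar ya'/2^{r-1}$. The corresponding factor in Theorem 3 of LM is $\bar ya'/2^{r-2}$.

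### 5.2. Convergence Rate

The next assumption combines LM's Assumption 3 with their bound on the first derivative of $A_k$.

**Assumption 3 (Lipschitz data).** Each $A_k$ is $a_k'$-Lipschitz. There are finite constants $V^*$ and $\zeta$ such that $V(g_l(\cdot,\mu))\le V^*$ and $\|g_l(\cdot,\mu)-g_l(\cdot,\nu)\|\le\zeta|\mu-\nu|$ for all $l$ and all $\mu,\nu\in I$.

**Theorem 3 (Convergence rate of Algorithm 1).** *Suppose that Assumptions 1–3 hold and that (P) has an optimal solution. Let $C_k$ be the constant (3) for queue $k$, and put*

$$
C_F:=8V^*\max_kC_ka_k'\bar y_k,\qquad
C_P:=8(\mu_{\max}-\mu_{\min})\Big(\zeta+\frac{V^*\max_kC_k}{\mu_{\min}}\Big).
$$

*For every $\varepsilon>0$, Algorithm 1 returns an $\varepsilon$-optimal solution whenever $2^r+1\ge C_F/\varepsilon$ and $2^m+1\ge C_P/\varepsilon$.*

This is Theorem 4 of LM with explicit constants. The constant (3) can be exponentially large in $\bar y$, so we do not propose it as a practical rule for choosing the grid.

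## 6. Concluding Remarks

Under Assumptions 1–2, the consistency of LM's algorithm follows from three features of the queue. Monotonicity makes a transition nonexpansive on distribution functions. Bounded patience lets the queue empty from every state in a fixed number of steps, which makes a power of the transition a strict contraction. Continuity of the inter-arrival time distribution makes the grid error small. The first feature depends on abandonment being allowed during service. If customers cannot abandon once service starts, the recursion is not monotone, and our argument does not apply as it stands.

## Appendix A. Preliminaries

Inequality (4) is classical; see Kuipers and Niederreiter (1974, Chapter 2) for Koksma's original form. We include a proof because $g$, $F$ and $H$ may have common jumps.

*Proof of (4).* First let $g$ be nondecreasing, with infimum $\alpha$ and supremum $\beta$. Then

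$$
\int g\,dF=\alpha+\int_\alpha^\beta\mathbb P_F[g>c]\,dc.
$$

For $\alpha<c<\beta$, the set $\{g>c\}$ is an open or closed half-line. Its probabilities under $F$ and $H$ therefore differ by at most $\|F-H\|$. This gives (4), since $V(g)=\beta-\alpha$. In general, apply this case to the Jordan decomposition $g=g_1-g_2$, in which $g_1,g_2$ are nondecreasing and $V(g_1)+V(g_2)=V(g)$. $\square$

## Appendix B. Proofs of Lemmas and Theorems

### B.1. Proof of Lemma 1

Write $T=T_\mu$, and let $f_1,f_2,\dots$ be independent copies of the map (1). For $x\ge0$ and $j\ge1$,

$$
T^jF(x)=\int\psi_j\,dF,\qquad\text{where }\psi_j(u):=\mathbb P[f_j\circ\dots\circ f_1(u)\le x],\quad u\in[0,\bar y].
$$

Each $\psi_j$ is nonincreasing with values in $[0,1]$, so $V(\psi_j)\le1$.

With probability at least $\rho$, a step has $s\le\bar y/n$ and $t>2\bar y/n$, and then $f(u)\le[u-\bar y/n]_+$. A run of $n$ such steps sends all of $[0,\bar y]$ to $0$. Hence $\psi_n$ takes values in $[\rho^n,1]$, and $V(\psi_n)\le1-\rho^n$. By (4), for all $F,H\in\mathbf D$,

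$$
\|T^jF-T^jH\|\le\|F-H\|,\qquad\|T^nF-T^nH\|\le(1-\rho^n)\|F-H\|.
$$

The set $\mathbf D$ is complete in the supremum norm, so the contraction $T^n$ has a unique fixed point $\pi_\mu$. Since $T\pi_\mu$ is also fixed by $T^n$, it equals $\pi_\mu$. Every fixed point of $T$ is fixed by $T^n$, so there is no other. Finally,

$$
\|F-\pi_\mu\|\le\sum_{j=0}^{n-1}\|T^jF-T^{j+1}F\|+\|T^nF-T^n\pi_\mu\|\le n\|F-TF\|+(1-\rho^n)\|F-\pi_\mu\|.
$$

Rearranging proves the lemma. $\square$

### B.2. Proof of Lemma 2

Let $F=\pi^{(r)}_\nu$.

*Grid error.* Since $A$ is continuous, (1) gives

$$
\tau(x,u;\nu)=1-\mathbb E\,A\big(W(u)-x\big),\qquad x\ge0. \tag{8}
$$

Hence $T_\nu F$ increases by at most $\omega(h_r)$ between consecutive grid points. Summing the balance equations of the finite chain over the states $c_1,\dots,c_j$ and using (2) gives

$$
F(c_j)=\sum_{i=1}^J\tau(c_j,c_i;\nu)\,\big[F(c_i)-F(c_{i-1})\big]=T_\nu F(c_j). \tag{9}
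$$

The function $F$ is constant on each $[c_j,c_{j+1})$, and it agrees with $T_\nu F$ outside $[0,\bar y)$. Therefore $\|F-T_\nu F\|\le\omega(h_r)$.

*Rate error.* Fix $x$, and let $U\sim F$ be independent of $(s,y,t)$. Let $\chi(z)$ be the probability that $f(U)\le x$ when the service time is set to $z\ge0$. This function is nonincreasing, takes values in $[0,1]$, and satisfies $T_\kappa F(x)=\int\chi\,dB_\kappa$ for every $\kappa\in I$. By (4) and the mean value theorem,

$$
\|T_\nu F-T_\mu F\|\le\|B_\nu-B_\mu\|\le|\mu-\nu|\,\sup_{z\ge0}z\exp(-\mu_{\min}z)\le\frac{|\mu-\nu|}{\mu_{\min}}.
$$

Adding the two errors proves the lemma. $\square$

### B.3. Proof of Theorem 2

Let $D_j:=\pi_\mu(c_j)-\pi^{(r)}_\mu(c_j)$, so that $D_0=D_J=0$ and $\sum_i(D_i-D_{i-1})=0$. The balance equation and (9) give, for $0\le j\le J$,

$$
D_j-\sum_{i=1}^J\big[1+\tau(c_j,c_i;\mu)\big](D_i-D_{i-1})
=\sum_{i=1}^J\int_{(c_{i-1},c_i]}\big[\tau(c_j,u;\mu)-\tau(c_j,c_i;\mu)\big]\,d\pi_\mu(u).
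$$

The right side vanishes for $j=0$. For $j\ge1$ it has absolute value at most $\omega(h_r)$, by (8) and because $W$ is $1$-Lipschitz.

Choose $\sigma$ to maximize $|D_\sigma|$. If $D_\sigma\ne0$, put $a_j=D_j/D_\sigma$. Then $a_\sigma=1$, and (7) holds with $z=\omega(h_r)/|D_\sigma|$. In either case, $\max_j|D_j|\le\omega(h_r)\,e(r,\mu)$.

Between consecutive grid points, $\pi_\mu^{(r)}$ is constant and $\pi_\mu=T_\mu\pi_\mu$ increases by at most $\omega(h_r)$, by (8). Thus

$$
\|\pi_\mu-\pi_\mu^{(r)}\|\le\omega(h_r)\,[1+e(r,\mu)].
$$

The choice $a_j\equiv0$, $z=1$ satisfies (7), so $e(r,\mu)\ge1$. Inequality (4) completes the proof. $\square$

### B.4. Proof of Theorem 3

Apply (5) with $\kappa=\mu$ and with $\nu$ each endpoint of a knot interval containing $\mu$. Using $\omega_k(h)\le a_k'h$ and taking the convex combination that defines $\phi^{(r,m)}_{k,l}(\mu)$, we get

$$
\big|\phi^{(r,m)}_{k,l}(\mu)-\Gamma_{k,l}(\mu)\big|
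\le\frac{C_F}{8\cdot2^r}+\frac{C_P}{8\cdot2^m}
\le\frac{C_F}{4(2^r+1)}+\frac{C_P}{4(2^m+1)}
\le\frac\varepsilon2.
$$

This is (6), and the rest of the proof of Theorem 1 applies unchanged. $\square$
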